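\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{{\rm d}}
\newcommand{\Ob}{\mathcal O}

\begin{document}
\title{A suitable multiplicative noise restores observability of the singular Grushin equation: the Gevrey threshold $(1+\gamma)/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the equation $\dd w-(w_{xx}+x^{2\gamma}w_{yy}+\sigma x^{-2}w)\dd t=\beta(x,y)w\,\dd B(t)$ on the unit square, with Dirichlet conditions, $\gamma>0$, $0\le\sigma<\frac14$ and one real Brownian motion. Without noise, observability from a set at positive distance from the line $\{x=0\}$ fails in every time if $\gamma>1$, and in small time if $\gamma=1$. We construct an explicit, arbitrarily small, smooth coefficient $\beta$ for which the equation is observable for every $\gamma$, in every time and from every set of positive measure. Equivalently, the adjoint backward stochastic equation is null controllable with one control. For a given $\gamma$ and a set away from the line, a coefficient that gives observability in every time exists in the even periodic Gevrey class of order $s\ge1$ in $y$ if and only if $s>(1+\gamma)/2$. With our coefficient of order $s$, initial states of bounded energy are recovered with logarithmic stability of every exponent below $s/(1+\gamma)$. From sets away from the line, no coefficient of that class gives an exponent above this value.
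\end{abstract}

\section{Introduction}

Fix a complete probability space $(\Omega,\mathcal F,\mathbb P)$ carrying a real standard Brownian motion $B$, with augmented natural filtration $\{\mathcal F_t\}_{t\ge0}$. Write $I=I_x\times I_y=(0,1)^2$, $Q_T=I\times(0,T)$, $\Sigma_T=\partial I\times(0,T)$ and $\Gamma=\{0\}\times I_y$. Given $\gamma>0$, $0\le\sigma<\frac14$ and a real deterministic function $\beta\in L^\infty(I)$, we study the stochastic Grushin equation
\begin{equation}\label{fw}
\left\{\begin{array}{ll}
\dd w-w_{xx}\dd t-x^{2\gamma}w_{yy}\dd t-\frac{\sigma}{x^2}w\,\dd t=\beta w\,\dd B(t)&\text{in }Q_T,\\
w=0&\text{on }\Sigma_T,\\
w(0)=w_0\in L^2(I).
\end{array}\right.
\end{equation}

Yan, Wu, Lu and Wang \cite{YWLW} proved Carleman estimates for this operator. They obtained null controllability of the forward equation with two controls, and uniqueness for an inverse source problem, for every $\gamma$ and every $T$. Their drift control and their observation are in contact with the degeneracy line $\Gamma$. Without noise, such a contact cannot be dispensed with. We ask whether the noise can take its place.

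Let $\omega\subset I$ be a measurable set of positive measure, and put
\[
\mathcal D_T(w_0)=\E\int_0^T\!\!\int_\omega|w|^2\,\dd x\dd y\dd t .
\]
The question takes the form of two problems.

\medskip
\noindent{\bf Null controllability.} Given any $v_T\in L^2(\Omega,\mathcal F_T,\mathbb P;L^2(I))$, find an adapted square integrable control $g$ such that the solution $(v,V)$ of the backward equation
\begin{equation}\label{bw}
\left\{\begin{array}{ll}
\dd v+v_{xx}\dd t+x^{2\gamma}v_{yy}\dd t+\frac{\sigma}{x^2}v\,\dd t=(-\beta V+g{\bf 1}_\omega)\dd t+V\dd B(t)&\text{in }Q_T,\\
v=0&\text{on }\Sigma_T,\\
v(T)=v_T
\end{array}\right.
\end{equation}
satisfies $v(0)=0$. This is equivalent to the observability inequality
\begin{equation}\label{obs}
\E\int_I|w(T)|^2\,\dd x\dd y\le C\,\mathcal D_T(w_0),\qquad w_0\in L^2(I).
\end{equation}

\noindent{\bf Inverse initial value problem.} Estimate an initial state $w_0$ of bounded energy in terms of $\mathcal D_T(w_0)$.
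\medskip

The backward equation is the right one to control here. The expectation of a controlled forward equation with deterministic drift coefficients solves the deterministic control problem, so no noise can help in that case.

The deterministic theory is well developed. For $\sigma=0$ and a vertical strip away from the degeneracy, Beauchard, Cannarsa and Guglielmi \cite{BCG} showed that null controllability holds in every time if $\gamma<1$, only in large time if $\gamma=1$, and never if $\gamma>1$. Strips touching the degeneracy are treated in \cite{BMM}. Koenig \cite{Ko} proved failure in every time for $\gamma=1$ when $\omega$ misses a horizontal strip. For the singular equation, large-time controllability for $\gamma=1$ is due to Cannarsa and Guglielmi \cite{CG}. Vanlaere \cite{Va} proved that the minimal time from $(a,b)\times I_y$, $a>0$, equals $a^2/(4+4\sqrt{1/4-\sigma})$ if $\gamma=1$ and is infinite if $\gamma>1$; see \cite{BHT,Va2} for other geometries. For analytic hypoelliptic heat equations of step $k$, Laurent and L\'eautaud \cite{LL} obtained logarithmic stability of the initial state with exponent $1/k$. For a Grushin operator with integer $\gamma$ the step is $1+\gamma$.

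For stochastic parabolic equations we refer to \cite{BRT,LZ,TZ}, and for degenerate ones to \cite{LY,WCW,YWLW}. In the Carleman method of these works the noise is a term to be absorbed, so the control regions are ones that also work without noise. The spatial dependence of $\beta$ has recently been found to matter for the forward heat equation with a single control. There, analytic coefficients on the torus preserve null controllability \cite{HP,LW}, while a smooth coefficient on an interval can destroy it \cite{HL}. In finite dimension it is known that observability depends on the drift and diffusion matrices jointly \cite{ZC}. We know of no earlier result in which a noise removes the obstruction created by a degeneracy.

We show that it can, and we find how regular such a noise may be. A state of frequency $N$ in $y$ concentrated near $\Gamma$ decays at rate $N^{2/(1+\gamma)}$. A coefficient of Gevrey order $s$ can couple it to low frequencies with strength about $\exp(-N^{1/s})$. This suggests the threshold
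\[
s_\gamma=\frac{1+\gamma}{2}.
\]
The difficulty is that one function $\beta$ and one Brownian motion must reveal all linear combinations of such states. We store countably many multipliers in $\beta$, each on its own fast oscillation in $x$, and retrieve them one by one with spectral filters and the It\^o isometry. Short products of the multipliers then give all frequencies up to $N$. No Carleman estimate is used.

Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the $L^2$ norm and inner product, and $\|\cdot\|$ also denotes the operator norm. As in \cite{YWLW}, $H^1_\gamma(I)$ is the completion of $C_0^\infty(I)$ for the quadratic form
\[
q(f)=\int_I\Big(|f_x|^2+x^{2\gamma}|f_y|^2-\frac{\sigma}{x^2}|f|^2\Big)\dd x\dd y .
\]
For $1\le s<\infty$, let $G^s_y$ be the class of bounded measurable functions $\beta$ on $I_x\times\mathbb R$ that are smooth, even and $2$-periodic in $y$ and satisfy, for some $C$,
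\begin{equation}\label{gev}
\|\partial_y^m\beta\|_\infty\le C^{m+1}(m!)^s,\qquad m\ge0 .
\end{equation}
For each $s\in[1,\infty]$, formula \eqref{beta} below defines a function $\beta_s\in C^\infty(\overline I)$, which belongs to $G^s_y$ if $s<\infty$. It does not depend on $\gamma$, $\sigma$, $\omega$ or $T$. Our negative results hold under the following local condition on $\beta$ and $\omega$.

\medskip
\noindent$({\rm H}_s)$\quad There are $y_0\in I_y$, a neighborhood $\mathcal U$ of $(0,y_0)$ and $\tilde\beta\in G^s_y$ such that $\omega\cap\mathcal U=\emptyset$ and $\beta=\tilde\beta$ in $\mathcal U\cap I$.
\medskip

Our first result concerns null controllability.

\begin{thm}\label{T1}
Let $\gamma>0$, $0\le\sigma<\frac14$, and let $\omega\subset I$ have positive measure.
\begin{itemize}
\item[(i)] Let $s\in[1,\infty]$, $s>s_\gamma$, and $\beta=\kappa\beta_s$ with $\kappa\in\mathbb R\setminus\{0\}$. Then for every $T>0$, \eqref{obs} holds and \eqref{bw} is null controllable. The control can be chosen independent of $(x,y)$.
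\item[(ii)] Let $\beta\in L^\infty(I)$ and $\omega$ satisfy $({\rm H}_s)$ for some $s\ge1$. If $s<s_\gamma$, then \eqref{obs} and null controllability fail for every $T>0$. If $s=s_\gamma$, they fail for all sufficiently small $T>0$.
\end{itemize}
\end{thm}

\noindent{\bf Remark 1.1.} The single coefficient $\kappa\beta_\infty$ works for all $\gamma$, $\sigma$, $\omega$ and $T$, however small $\kappa\neq0$ is. If ${\rm dist}(\omega,\Gamma)>0$, the two parts together show that some $\beta\in G^s_y$ gives null controllability in every time if and only if $s>s_\gamma$.

\medskip
\noindent{\bf Remark 1.2.} For $s>1$, periodicity is no restriction in $({\rm H}_s)$. If \eqref{gev} holds near one point of $\Gamma\setminus\overline\omega$, a Gevrey cut-off produces $\tilde\beta$. In particular, for $\gamma>1$, null controllability fails in every time whenever $\beta$ is analytic near such a point.
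\medskip

Our second result concerns the inverse problem.

\begin{thm}\label{T2}
Let $\gamma>0$, $0\le\sigma<\frac14$, $T>0$, and let $\omega\subset I$ have positive measure. Consider the estimate
\begin{equation}\label{stab}
\|w_0\|\le C\Big[\log\Big(2+\frac1{\mathcal D_T(w_0)}\Big)\Big]^{-p}\quad\text{for all }w_0\in H^1_\gamma(I)\text{ with }q(w_0)\le1,
\end{equation}
whose right-hand side is read as $0$ when $\mathcal D_T(w_0)=0$.
\begin{itemize}
\item[(i)] If $s\in[1,\infty]$ and $\beta=\kappa\beta_s$ with $\kappa\ne0$, then for every $0<p<s/(1+\gamma)$ there is $C$ such that \eqref{stab} holds.
\item[(ii)] If $\beta\in L^\infty(I)$ and $\omega$ satisfy $({\rm H}_s)$ with $1\le s<\infty$, and $p>s/(1+\gamma)$, then \eqref{stab} fails for every $C$.
\end{itemize}
\end{thm}

\noindent{\bf Remark 1.3.} The positive statements concern the coefficients that we construct; we do not characterize all coefficients with these properties. We also leave open large times for $s=s_\gamma$ in Theorem \ref{T1}, and the endpoint $p=s/(1+\gamma)$ in Theorem \ref{T2}.
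\medskip

Section 2 recalls well-posedness and proves two deterministic lemmas. Section 3 contains the two main estimates, which bound the observation from below and from above. Theorems \ref{T1} and \ref{T2} are deduced from them in Sections 4 and 5.

\section{Well-posedness and preliminary estimates}

Hardy's inequality $\int_0^1x^{-2}|u|^2\le4\int_0^1|u'|^2$ for $u\in H^1_0(0,1)$ gives
\begin{equation}\label{hardy}
(1-4\sigma)\|f_x\|^2+\|x^\gamma f_y\|^2\le q(f)\le\|f_x\|^2+\|x^\gamma f_y\|^2,\qquad\|f\|^2\le Cq(f).
\end{equation}
Hence every Lipschitz function $a$ is a multiplier of $H^1_\gamma(I)$, and
\begin{equation}\label{mult}
q(af)^{1/2}\le C\|a\|_\infty\,q(f)^{1/2}+C\|\nabla a\|_\infty\|f\|.
\end{equation}
Let $L$ be the positive self-adjoint operator associated with $q$, and let $S(t)=e^{-tL}$. This semigroup preserves positivity, because $q(|f|)=q(f)$. By the spectral theorem,
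\begin{equation}\label{sg}
q(S(t)f)\le t^{-1}\|f\|^2,\qquad\|f-S(t)f\|\le t^{1/2}q(f)^{1/2}.
\end{equation}

We use the following standard facts \cite{DZ,LR}. Equation \eqref{fw} has a unique adapted solution in $L^2(\Omega;C([0,T];L^2(I)))\cap L^2(\Omega\times(0,T);H^1_\gamma(I))$ for every $T$. The solutions form a time-homogeneous Markov family, and
\begin{equation}\label{mild}
w(t)=S(t)w_0+\int_0^tS(t-r)\beta w(r)\,\dd B(r),\qquad\E w(t)=S(t)w_0 .
\end{equation}
The function $\E\|w(t)\|^2$ is absolutely continuous, with
\begin{equation}\label{energy}
\frac{\dd}{\dd t}\E\|w\|^2=-2\E q(w)+\E\|\beta w\|^2 .
\end{equation}
Equation \eqref{bw} has a unique adapted mild solution, and it satisfies \cite{HuP,LZ}
\[
\E\langle w(T),v_T\rangle-\langle w_0,v(0)\rangle=\E\int_0^T\langle w,g{\bf 1}_\omega\rangle\dd t .
\]
Thus $v(0)=\mathcal A^*v_T-\mathcal C^*g$, where $\mathcal Aw_0=w(T)$ and $\mathcal Cw_0=w|_{\omega\times(0,T)}$. By Douglas' lemma \cite{Do}, the range of $\mathcal A^*$ lies in that of $\mathcal C^*$ if and only if $\|\mathcal Aw_0\|\le C\|\mathcal Cw_0\|$ for all $w_0$. This is the equivalence of null controllability and \eqref{obs}. Controls independent of $(x,y)$ correspond in the same way to $\mathcal Cw_0=\langle w,{\bf 1}_\omega\rangle$.

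Write $f=\sum_{n\ge1}f_n(x)\sqrt2\sin(n\pi y)$. Then $q(f)=\sum_nq_n(f_n)$, where $q_n$ is the form of $L_n=-\partial_x^2-\sigma x^{-2}+n^2\pi^2x^{2\gamma}$ on $H^1_0(0,1)$; see \cite{CG}. We define $L_0$ by the same formula. The operator $L$ has an orthonormal basis of eigenfunctions $\varphi(x)\sqrt2\sin(n\pi y)$, where $\varphi$ is an eigenfunction of $L_n$.

\begin{lem}\label{Lspec}
{\rm(i)} We have $q_n(u)\ge c\,n^{1/s_\gamma}\|u\|^2$, and $L$ has at most $C\lambda^{s_\gamma+1/2}$ eigenvalues below $\lambda$.

{\rm(ii)} Divide $I$ into $K^2$ squares $\Delta$ of side $1/K$, and let $f_\Delta$ be the mean of $f$ over $\Delta$. Then
\[
\sum_\Delta\|f-f_\Delta\|^2_{L^2(\Delta)}\le CK^{-1/s_\gamma}q(f),\qquad f\in H^1_\gamma(I).
\]
\end{lem}

\begin{proof}
(i) Split $(0,1)$ at $\delta=n^{-1/(1+\gamma)}$. Since $\delta^{-2\gamma}=\delta^2n^2$,
\[
\|u\|^2\le\delta^2\|u/x\|^2+\delta^{-2\gamma}\|x^\gamma u\|^2\le C\delta^2q_n(u).
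\]
Moreover the $m$-th eigenvalue of $L_n$ is at least $(1-4\sigma)\pi^2m^2$. These two bounds give the count.

(ii) Write $f=f^\flat+f^\sharp$, where $f^\flat$ contains the modes $n\le K$. By (i), $\|f^\sharp\|^2\le CK^{-1/s_\gamma}q(f)$. By (i), \eqref{hardy} and $1/s_\gamma<2$, we also have $\|\nabla f^\flat\|^2\le CK^{2-1/s_\gamma}q(f)$. It remains to apply Poincar\'e's inequality to $f^\flat$ on each square.
\end{proof}

Set $\nu=\sqrt{1/4-\sigma}\in(0,\frac12]$, $\rho_0(x)=x^{1/2+\nu}(1-x)$ and $\rho(x,y)=\rho_0(x)\sin(\pi y)$. In the next lemma, the passage from the upper to the lower bound follows Davies and Simon \cite{DS}.

\begin{lem}\label{Lpos}
Let $t>0$, and let $\psi\in L^2(I)$ be nonnegative and nonzero. Then $c\rho\le S(t)\psi\le C\rho$ in $I$ for some $c,C>0$.
\end{lem}

\begin{proof}
The normalized eigenfunctions of $L_0$ are $h_m=\sqrt{2x}\,J_\nu(z_mx)/|J_{\nu+1}(z_m)|$, with eigenvalues $z_m^2$, where $z_m\sim\pi m$ are the positive zeros of the Bessel function $J_\nu$. The function $z^{-\nu}J_\nu(z)$ is Lipschitz on $[0,\infty)$, and $|J_{\nu+1}(z_m)|\ge cz_m^{-1/2}$. Hence $|h_m|\le Cz_m^2\rho_0$, and therefore $|e^{-tL_0}u|\le C_t\|u\|\rho_0$. Also $h_1$ is comparable to $\rho_0$, since $z_1$ is a simple zero.

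Trotter's formula gives $|e^{-tL_n}u|\le e^{-tL_0}|u|$, and $e^{-tL_1}u\ge e^{-\pi^2t}e^{-tL_0}u$ for $u\ge0$. Using the first inequality on one half of the time interval and Lemma \ref{Lspec}(i) on the other, we get
\[
|e^{-tL_n}u|\le C_t\exp(-ctn^{1/s_\gamma})\|u\|\rho_0 .
\]
We sum over $n$, using $|\sin(n\pi y)|\le n\sin(\pi y)$, and we apply the second inequality to $h_1$. This yields
\[
|S(t)f|\le C_t\|f\|\rho\quad(f\in L^2(I)),\qquad S(t)\rho\ge c_t\rho .
\]
Choose a compact set $I'\subset I$ with $C_t\|\rho{\bf 1}_{I\setminus I'}\|\le c_t/2$. Then $S(t)(\rho{\bf 1}_{I'})\ge c_t\rho/2$. The function $S(t)\psi$ is nonnegative and nonzero. By interior regularity and the strong maximum principle, it is continuous and positive in $I$. Thus $S(t)\psi\ge c\rho{\bf 1}_{I'}$, and so $S(2t)\psi\ge c'\rho$. As $t$ is arbitrary, the lemma follows.
\end{proof}

\section{Observation estimates for the stochastic Grushin equation}

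We first bound the observation from below, for all initial states, when $\beta=\kappa\beta_s$. We then bound it from above, for a family of initial states, under $({\rm H}_s)$.

\subsection{Lower estimate with an oscillating noise coefficient}

Fix $s\in[1,\infty]$, with the convention $1/\infty=0$. Choose a smooth function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,\frac12]$, equals $1$ on $[1,\infty)$, and satisfies $|\chi^{(m)}|\le(Cm^2)^m$ for $m\ge1$. For $\ell\ge1$ put
\[
P_\ell=2^{\ell^2},\qquad N_\ell=P_\ell^{\,\ell}=2^{\ell^3},\qquad\chi_\ell(x)=\chi(N_\ell x)\,\chi(N_\ell(1-x)).
\]
Let $c_i$, $\ell^2\le i<(\ell+1)^2$, enumerate the $2\ell+1$ functions
\[
1,\qquad\cos(P_\ell^{\,r}\pi x),\qquad\cos(P_\ell^{\,r}\pi y)\qquad(r=0,\dots,\ell-1).
\]
Set $b_{2i}=\chi_\ell(1+c_i)/2$ and $b_{2i+1}=\chi_\ell(1-c_i)/2$. We say that an index $j\ge2$ has \emph{level} $\ell$ if $2\ell^2\le j<2(\ell+1)^2$. At level $\ell$,
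\begin{equation}\label{bj}
0\le b_j\le1,\qquad|\nabla b_j|\le CN_\ell,\qquad b_{2i}^2-b_{2i+1}^2=\chi_\ell^2c_i .
\end{equation}
For $j$ of level $\ell$ let $M_j=\exp(j!\,N_\ell^{1/s})$, and define
\begin{equation}\label{beta}
a_j(x,y)=\cos(M_jx)\,b_j(x,y),\qquad\beta_s=\sum_{j\ge2}M_j^{-j}a_j .
\end{equation}
For $j\ge3$ of level $\ell$ we have
\begin{equation}\label{growth}
M_j\ge M_{j-1}^{\,j},\qquad\log M_{j-1}\ge(j-1)!\ge(2\ell^2-1)! .
\end{equation}
Since $N_\ell\le M_j$, Leibniz' rule gives
\begin{equation}\label{aj}
|\partial^\alpha a_j|\le(C|\alpha|^2M_j)^{|\alpha|},\qquad|\alpha|\ge1 .
\end{equation}
Hence $\beta_s\in C^\infty(\overline I)$. If $s<\infty$, we use $|\partial_y^ma_j|\le(\pi N_\ell)^m$ and $M_j^{-j}\le e^{-j}\exp(-N_\ell^{1/s})$ to get
\[
|\partial_y^m\beta_s|\le\pi^m\sup_{N\ge1}N^m\exp(-N^{1/s})\le C^{m+1}(m!)^s .
\]
Thus $\beta_s\in G^s_y$.

In this subsection $\beta=\kappa\beta_s$ with $\kappa\neq0$. Let $w^f$ be the solution of \eqref{fw} with $w_0=f$, and put
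\[
\Ob_\tau(f)=\Big(\E\int_0^\tau|\langle w^f(t),{\bf 1}_\omega\rangle|^2\dd t\Big)^{1/2}.
\]
This is a continuous Hilbert seminorm on $L^2(I)$. It is nondecreasing in $\tau$, and $\Ob_\tau^2\le\mathcal D_\tau$. Constants below never depend on $j$, $\ell$ or $f$.

\begin{thm}\label{Tlow}
Let $\gamma>0$, $0\le\sigma<\frac14$, $\beta=\kappa\beta_s$ with $\kappa\ne0$, $\tau>0$ and $\theta>s_\gamma/s$. There is $\lambda_0>0$ such that
\begin{equation}\label{low}
\|f\|^2\le e^{\lambda^\theta}\Ob_\tau(f)^2+\lambda^{-1}q(f)
\end{equation}
for all $\lambda\ge\lambda_0$ and all $f\in H^1_\gamma(I)$.
\end{thm}

We say that a bounded operator $A$ on $L^2(I)$ has \emph{cost} $(\Lambda,t)$ if
\[
\Ob_{\tau}(Af)\le\Lambda\,\Ob_{\tau+t}(f)\qquad\text{for all }\tau>0,\ f\in L^2(I).
\]
If $A_1$ and $A_2$ have costs $(\Lambda_1,t_1)$ and $(\Lambda_2,t_2)$, then $A_1A_2$ has cost $(\Lambda_1\Lambda_2,t_1+t_2)$ and $A_1\pm A_2$ has cost $(\Lambda_1+\Lambda_2,\max(t_1,t_2))$. The gain from the noise comes entirely from the following lemma.

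\begin{lem}\label{Lcost}
For $h>0$, the operator $S(h)$ has cost $(1,h)$, and the self-adjoint operator
\[
\mathcal K_h=\frac1h\int_0^hS(h-r)\,\beta\,S(r)\,\dd r
\]
has cost $(h^{-1/2},h)$.
\end{lem}

\begin{proof}
By the Markov property,
\begin{equation}\label{markov}
\E\,\Ob_\tau(w^f(h))^2=\E\int_h^{h+\tau}|\langle w^f(t),{\bf 1}_\omega\rangle|^2\dd t\le\Ob_{\tau+h}(f)^2 .
\end{equation}
By \eqref{mild}, the It\^o isometry for the seminorm $\Ob_\tau$, and Jensen's inequality,
\begin{align*}
\E\,\Ob_\tau(w^f(h))^2&=\Ob_\tau(S(h)f)^2+\int_0^h\E\,\Ob_\tau\big(S(h-r)\beta w^f(r)\big)^2\dd r\\
&\ge\Ob_\tau(S(h)f)^2+\int_0^h\Ob_\tau\big(S(h-r)\beta S(r)f\big)^2\dd r\\
&\ge\Ob_\tau(S(h)f)^2+h\,\Ob_\tau(\mathcal K_hf)^2 .
\end{align*}
Self-adjointness follows from the substitution $r\mapsto h-r$.
\end{proof}

To extract the $j$-th term of \eqref{beta} we must filter out the much larger sum $\beta_{<j}=\sum_{i<j}M_i^{-i}a_i$. A crude regularity bound is enough for this.

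\begin{lem}\label{Lreg}
There is $C_*$ such that, for all large $j$, the operator $\beta_{<j}S(1/M_{j-1})$ maps $L^2(I)$ into $D(L^{2j})$ and
\[
\|L^{2j}\beta_{<j}S(1/M_{j-1})\|\le M_j^{C_*}.
\]
\end{lem}

\begin{proof}
Put $R=M_{j-1}$, $k=2j$ and $J=[\frac1{2R},1-\frac1{2R}]$. For large $j$ we have $2k\le R$. The function $\beta_{<j}$ vanishes for $x\notin J$. Let $e_\lambda=\varphi(x)\sqrt2\sin(n\pi y)$ be a normalized eigenfunction of $L$ with eigenvalue $\lambda$, and put $Z=R+\lambda$. We claim that each of the functions $u=\beta_{<j}$, $x^{2\gamma}$, $\sigma x^{-2}$, $e_\lambda$ satisfies
\begin{equation}\label{der}
|\partial^\alpha u|\le Z^{C(1+|\alpha|)}\quad\text{on }J\times I_y,\qquad|\alpha|\le2k,
\end{equation}
with $C$ independent of $j$ and of the eigenfunction.

For the first three this follows from \eqref{aj} and direct differentiation. For $e_\lambda$, Lemma \ref{Lspec}(i) gives $n\le C\lambda^{s_\gamma}$. We have $\varphi''=\Psi\varphi$, where $\Psi=n^2\pi^2x^{2\gamma}-\sigma x^{-2}-\lambda$. On $J$ we have $|\Psi^{(m)}|\le Y^{m+2}$ for $m\le2k$, where $Y$ is a fixed power of $Z$. The equation and the bound $\|\varphi'\|^2\le C\lambda$ give $|\varphi|+|\varphi'|\le A$ on $J$, where $A$ is another fixed power of $Z$. Then $|\varphi^{(m)}|\le A(mY)^m$ for $m\le2k$ (with $0^0=1$) by induction, because
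\[
|\varphi^{(m+2)}|\le\sum_{i=0}^m\binom miY^{m-i+2}A(mY)^i=AY^2\big((m+1)Y\big)^m .
\]
This proves \eqref{der}.

The function $\beta_{<j}e_\lambda$ is a finite sine sum in $y$ with coefficients in $C_0^\infty(I_x)$. Such functions form a subspace of $D(L)$ that is invariant under $L$. Leibniz' rule expands $L^k(\beta_{<j}e_\lambda)$ into at most $(3(k+2)^2)^k$ terms. Each term is, up to sign, a product of at most $k+2$ of the four functions above, carrying at most $2k$ derivatives in total. Hence $\|L^k(\beta_{<j}e_\lambda)\|\le Z^{C'k}$ with a fixed $C'\ge1$. We sum over the eigenbasis, using that $L^k$ is closed and the eigenvalue count in Lemma \ref{Lspec}(i):
\[
\|L^k\beta_{<j}S(1/R)\|\le\sum_\lambda e^{-\lambda/R}(R+\lambda)^{C'k}\le(2C'kR)^{C'k}\sum_\lambda e^{-\lambda/(2R)}\le R^{C''k}.
\]
Finally, $R^k\le M_j^2$ by \eqref{growth}.
\end{proof}

\begin{lem}\label{LU}
For every large $j$, of level $\ell$, there is an operator $U_j$ of cost $(M_j^{3j},3/M_{j-1})$ such that $\|U_j\|\le2$ and
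\begin{equation}\label{U}
\|U_jf-b_j^2f\|\le CN_\ell M_{j-1}^{-1/2}q(f)^{1/2},\qquad f\in H^1_\gamma(I).
\end{equation}
\end{lem}

\begin{proof}
Write $M=M_j$, $R=M_{j-1}$ and $h=M^{-3}$. For large $j$, \eqref{bj} and \eqref{growth} give $j\le R$, $|\nabla b_j|\le R$ and $R^j\le M$. Define
\[
F=\big(1-S(1/M)\big)^{2j},\qquad X=\kappa^{-1}M^jF\mathcal K_hS(1/R),\qquad U_j=2X^*X .
\]
The operator $X^*$ has the same factors as $X$, in reverse order. By Lemma \ref{Lcost}, both have cost
\[
\big(|\kappa|^{-1}4^jM^{j+3/2},\ 2j/M+h+1/R\big).
\]
This gives the stated cost of $U_j$ for large $j$.

The operator $X$ is the average over $r\in(0,h)$ of
\[
FS(h-r)\Big[M^j\beta_{<j}+a_j+M^j\sum_{i>j}M_i^{-i}a_i\Big]S(1/R)S(r).
\]
We have $\|F\|\le1$ and $\|FL^{-2j}\|\le M^{-2j}$. By Lemma \ref{Lreg}, the first term in the bracket contributes an operator of norm at most $M^{C_*-j}$. The third term contributes at most $2/M$.

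For the middle term, let $\|f\|=1$ and $f_r=S(1/R)S(r)f$. Then
\begin{align}
FS(h-r)a_jf_r-a_jS(1/R)f={}&F\big(S(h-r)-1\big)a_jf_r+(F-1)a_jf_r\nonumber\\
&+a_j\big(S(r)-1\big)S(1/R)f.\label{three}
\end{align}
By \eqref{sg} and \eqref{mult}, $q(f_r)\le R$ and $q(a_jf_r)\le CM^2$. By \eqref{sg} again, the first and third terms on the right have norm at most $CM^{-1/2}$. For $u\in H^1_\gamma(I)$, an integration by parts gives
\[
|\langle a_jf_r,u\rangle|=\frac1M\Big|\int_I\sin(Mx)\,\partial_x(b_jf_ru)\,\dd x\dd y\Big|\le\frac{CR}M\,q(u)^{1/2}.
\]
Taking $u=S(1/M)u_0$ with $\|u_0\|=1$, we obtain $\|S(1/M)a_jf_r\|\le CRM^{-1/2}$. Since $0\le1-(1-z)^{2j}\le2jz$ for $z\in[0,1]$, the second term in \eqref{three} has norm at most $CjRM^{-1/2}$. Altogether,
\[
\|X-a_jS(1/R)\|\le CjRM^{-1/2}.
\]

Now $2a_j^2=b_j^2+b_j^2\cos(2Mx)$. The same integration by parts gives
\[
\|S(1/R)\,b_j^2\cos(2Mx)\,S(1/R)\|\le CR/M .
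\]
Therefore, for large $j$,
\[
\|U_j-S(1/R)b_j^2S(1/R)\|\le CjRM^{-1/2}\le1/R .
\]
In particular $\|U_j\|\le2$. Finally, by \eqref{sg},
\[
\|S(1/R)b_j^2S(1/R)f-b_j^2f\|\le R^{-1/2}\big(q(f)^{1/2}+q(b_j^2f)^{1/2}\big),
\]
and \eqref{U} follows from \eqref{mult} and \eqref{bj}.
\end{proof}

We next multiply these operators. Generating trigonometric modes by repeated products is familiar from the saturation method of Agrachev and Sarychev \cite{AS}. What matters here is that frequency $N$ is reached with only $N^{o(1)}$ factors. Fix $\tau>0$ and put
\[
\phi=\int_{\tau/4}^{\tau/2}S(t){\bf 1}_\omega\,\dd t=S(\tau/4)\int_0^{\tau/4}S(t){\bf 1}_\omega\,\dd t .
\]
Lemma \ref{Lpos} and the identity $\E w^f(t)=S(t)f$ give
\begin{equation}\label{phi}
c\rho\le\phi\le C\rho,\qquad|\langle f,\phi\rangle|\le\tau^{1/2}\Ob_{\tau/2}(f).
\end{equation}

\begin{lem}\label{Lmom}
Let $\epsilon>0$. For large $\ell$, put $N=N_\ell$ and $D=2\ell P_\ell$. Then for all integers $0\le m,n\le N$ and all $f\in H^1_\gamma(I)$,
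\begin{equation}\label{mom}
\big|\langle\chi_\ell^{2D}\cos(m\pi x)\cos(n\pi y)f,\phi\rangle\big|\le\mathcal R_\ell(f),
\end{equation}
where $\mathcal R_\ell(f)=\exp(N^{1/s+\epsilon})\,\Ob_\tau(f)+N^{-10}q(f)^{1/2}$.
\end{lem}

\begin{proof}
Write $P=P_\ell$, and call the sum of the absolute values of the coefficients of a polynomial its \emph{size}. We claim that, for $r\ge1$ and $0\le n\le P^r$, the function $\cos(n\vartheta)$ is a polynomial in $\cos\vartheta,\cos(P\vartheta),\dots,\cos(P^{r-1}\vartheta)$ of degree at most $rP$ and size at most $3^{rP}$.

For $r=1$ this follows from the Chebyshev recursion. To pass from $r$ to $r+1$, write $n=kP^r+n'$ with $0\le k<P$ and $0\le n'\le P^r$. The functions $u_k=\cos((kP^r+n')\vartheta)$ satisfy
\[
u_{k+1}=2\cos(P^r\vartheta)u_k-u_{k-1},
\]
and the induction hypothesis applies to $u_0$ and $u_{-1}$. Each step adds one to the bound for the degree and multiplies the bound for the size by three. This proves the claim.

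Thus $\cos(m\pi x)\cos(n\pi y)$ is a polynomial in the $c_i$, $\ell^2\le i<(\ell+1)^2$, of degree at most $D$ and size at most $3^D$. We make it homogeneous of degree $D$ by means of the constant function $1$, which is one of the $c_i$. By \eqref{bj}, $\chi_\ell^{2D}\cos(m\pi x)\cos(n\pi y)$ is then a linear combination, of size at most $6^D$, of products $b_{j_1}^2\cdots b_{j_D}^2$ with all indices of level $\ell$.

Consider one such product, and put $R=M_{2\ell^2-1}$ and $\bar\jmath=2(\ell+1)^2$. We have
\[
U_{j_1}\cdots U_{j_D}f-b_{j_1}^2\cdots b_{j_D}^2f=\sum_{i=1}^DU_{j_1}\cdots U_{j_{i-1}}\,(U_{j_i}-b_{j_i}^2)\,b_{j_{i+1}}^2\cdots b_{j_D}^2f .
\]
Each partial product of the $b_j^2$ is bounded by $1$ and has gradient at most $CDN$. By \eqref{mult} and Lemma \ref{LU}, the sum has norm at most $C2^DD^2N^2R^{-1/2}q(f)^{1/2}$. The operator $U_{j_1}\cdots U_{j_D}$ has cost
\[
\big(\exp(3D\,\bar\jmath\,\bar\jmath!\,N^{1/s}),\ 3D/R\big).
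\]
By \eqref{growth}, $D+\log N=o(\log R)$ as $\ell\to\infty$. In particular $3D/R\le\tau/2$ for large $\ell$. By \eqref{phi}, the left-hand side of \eqref{mom} is therefore at most
\[
\tau^{1/2}6^D\exp(3D\,\bar\jmath\,\bar\jmath!\,N^{1/s})\,\Ob_\tau(f)+C\,12^DD^2N^2R^{-1/2}q(f)^{1/2}.
\]
The second coefficient is at most $N^{-10}$ for large $\ell$. The first is at most $\exp(N^{1/s+\epsilon})$, since $\log(D\,\bar\jmath\,\bar\jmath!)=O(\ell^2\log\ell)=o(\log N)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tlow}]
Choose $\epsilon\in(0,1)$ such that
\begin{equation}\label{eps}
\frac{s_\gamma}{1-\epsilon}\Big(\frac1s+\epsilon\Big)<\theta .
\end{equation}
Let $\ell$ be large, $N=N_\ell$, and let $K\le N^{1-\epsilon}$ be a positive integer. Divide $I$ into squares $\Delta$ of side $1/K$. Fix a nonzero function $0\le\zeta\in C_0^\infty((\frac14,\frac34)^2)$, and let $\zeta_\Delta$ be its copy on $\Delta$, obtained by translating and dilating the variables.

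By integration by parts, the coefficients of $\zeta_\Delta$ in the basis $\cos(m\pi x)\cos(n\pi y)$ are bounded by $C_kK^{-2}(1+\max(m,n)/K)^{-k}$ for every $k$. So the sum of their absolute values is at most $C$. Since $N/K\ge N^\epsilon$, the part of this sum with $\max(m,n)>N$ is at most $CN^{-10}$. Also $\chi_\ell=1$ on the support of $\zeta_\Delta$, because $N\ge4K$. Lemma \ref{Lmom} now gives
\begin{equation}\label{cell}
\Big|\int_If\phi\,\zeta_\Delta\,\dd x\dd y\Big|\le C\mathcal R_\ell(f).
\end{equation}

The support of $\zeta_\Delta$ is at distance at least $1/(4K)$ from $\partial I$. On this support we therefore have $\max\rho\le C\min\rho$ and $\min\rho\ge cK^{-3}$, uniformly in $\Delta$ and $K$. By \eqref{phi}, $\int\phi\zeta_\Delta\ge cK^{-5}$, and the probability density $p_\Delta=\phi\zeta_\Delta/\int\phi\zeta_\Delta$ is at most $CK^2$. Hence $\|p_\Delta\|\le CK$, and \eqref{cell} yields
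\[
|f_\Delta|\le\Big|\int fp_\Delta\Big|+\Big|\int(f-f_\Delta)p_\Delta\Big|\le CK^5\mathcal R_\ell(f)+CK\|f-f_\Delta\|_{L^2(\Delta)} .
\]
We insert this in $\|f\|^2_{L^2(\Delta)}=K^{-2}f_\Delta^2+\|f-f_\Delta\|^2_{L^2(\Delta)}$, sum over $\Delta$, and use Lemma \ref{Lspec}(ii). Since $K^{10}N^{-20}\le K^{-1/s_\gamma}$, we obtain
\begin{equation}\label{pre}
\|f\|^2\le C_1N^{10}\exp(2N^{1/s+\epsilon})\,\Ob_\tau(f)^2+C_1K^{-1/s_\gamma}q(f),
\end{equation}
with $C_1$ independent of $K$ and $\ell$.

Given a large $\lambda$, take $K=\lceil(C_1\lambda)^{s_\gamma}\rceil$ and the least $\ell$ with $N_\ell^{1-\epsilon}\ge K$. As $\log N_\ell/\log N_{\ell-1}\to1$, we have $N\le\lambda^{s_\gamma/(1-\epsilon)+o(1)}$. Then \eqref{low} follows from \eqref{eps} and \eqref{pre}.
\end{proof}

\subsection{Upper estimate with a Gevrey noise coefficient}

\begin{thm}\label{Tup}
Let $\gamma>0$, $0\le\sigma<\frac14$, and let $\beta\in L^\infty(I)$ and $\omega$ satisfy $({\rm H}_s)$ with $1\le s<\infty$. There are $c_0,C_0>0$ and, for every large integer $N$, a function $w_0^N\in H^1_\gamma(I)$ such that
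\begin{equation}\label{up}
\|w_0^N\|=1,\qquad q(w_0^N)\le C_0N^{1/s_\gamma},\qquad\mathcal D_T(w_0^N)\le C_T\exp(-c_0N^{1/s})
\end{equation}
for every $T>0$. The constants $c_0,C_0$ do not depend on $T$, and $C_T$ does not depend on $N$.
\end{thm}

The proof uses two weights. A weight in frequency shows that the solution has almost no low modes; weights of this kind are used for analytic noise in \cite{HP}. An Agmon weight \cite{Ag} then confines the solution to $\mathcal U$. Put
\[
\eta(y)=(\cos\pi y-\cos\pi y_0)^2,\qquad\Phi(x,y)=x^{1+\gamma}+\eta(y),\qquad\mu=\epsilon N^{1/s},
\]
where $\epsilon\in(0,1]$ will be small. Note that $\mu\le N$. Fix $\xi\in C_0^\infty(0,1)$ with $\|\xi\|=1$, let $r_N=N^{-1/(1+\gamma)}$, and define
\[
w_0^N(x,y)=A_N\,r_N^{-1/2}\xi(x/r_N)\,e^{-\mu\eta(y)}\sin(N\pi y),
\]
with $A_N>0$ chosen so that $\|w_0^N\|=1$.

On $I_y$, the function $\eta$ is comparable to $(y-y_0)^2$, and $N\mu^{-1/2}\to\infty$. So $\int_0^1e^{-2\mu\eta}\dd y$ and $\int_0^1e^{-2\mu\eta}\sin^2(N\pi y)\dd y$ are both comparable to $\mu^{-1/2}$. On the support of $w_0^N$ we have $\mu x^{1+\gamma}\le1$. It follows that
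\begin{equation}\label{data}
A_N^2+\|e^{\mu\Phi}w_0^N\|^2\le C\mu^{1/2},\qquad q(w_0^N)\le C\big(r_N^{-2}+r_N^{2\gamma}N^2\big)\le C_0N^{1/s_\gamma}.
\end{equation}

Let $\tilde w$ solve \eqref{fw} with coefficient $\tilde\beta$ and initial state $w_0^N$. Put $z=e^{\mu\Phi}\tilde w$, and let $\Pi$ be the orthogonal projection onto the sine modes $n\le N/2$ in $y$.

\begin{lem}\label{Lfreq}
If $\epsilon$ is small enough, independently of $N$ and $T$, then $\mu^2\,\E\|\Pi z(t)\|^2\le C_T$ for $0\le t\le T$.
\end{lem}

\begin{proof}
Write $\tilde\beta=\sum_{m\ge0}\tilde\beta_m(x)\cos(m\pi y)$. By \eqref{gev}, there is $\delta\in(0,1]$ such that $\sum_m\exp(\delta m^{1/s})\|\tilde\beta_m\|_\infty<\infty$. Let $W$ multiply the $n$-th sine mode by $\exp(\delta(N-n)_+^{1/s})$. This operator is bounded and invertible. It commutes with $S(t)$ and with functions of $x$.

After odd extension in $y$, multiplication by $\cos(m\pi y)$ is the average of the shifts $n\mapsto n\pm m$ of the Fourier coefficients. These shifts change $(N-|n|)_+^{1/s}$ by at most $m^{1/s}$, because $s\ge1$. Hence $\|W\cos(m\pi y)W^{-1}\|\le\exp(\delta m^{1/s})$. Since $\eta$ is a cosine polynomial, we get
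\[
\|W\tilde\beta W^{-1}\|+\|W\eta W^{-1}\|+\|W\Phi W^{-1}\|\le C_2,
\]
with $C_2$ independent of $N$ and $\epsilon$. The exponential series then gives $\|We^{\mu\Phi}W^{-1}\|\le e^{C_2\mu}$. It also gives $\|Ww_0^N\|\le A_Ne^{C_2\mu}$, because $W$ is the identity on the $N$-th mode.

Apply $W$ to \eqref{mild}. The It\^o isometry and Gronwall's inequality give $\E\|W\tilde w(t)\|^2\le C_T\|Ww_0^N\|^2$. Therefore
\[
\E\|\Pi z(t)\|^2\le\exp\big(-2\delta(N/2)^{1/s}\big)\,\E\|Wz(t)\|^2\le C_TA_N^2\exp\big(4C_2\mu-\delta N^{1/s}\big).
\]
By \eqref{data}, it suffices to take $\epsilon\le\delta/(8C_2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tup}]
The weight $\Phi$ is Lipschitz, and $\Phi_x^2+x^{2\gamma}\Phi_y^2\le C_3x^{2\gamma}$. Fix $\epsilon$ as in Lemma \ref{Lfreq}, with also $C_3\epsilon^2\le1$. It\^o's formula gives
\[
\frac{\dd}{\dd t}\E\|z\|^2=-2\E q(z)+2\mu^2\,\E\int_I(\Phi_x^2+x^{2\gamma}\Phi_y^2)z^2\,\dd x\dd y+\E\|\tilde\beta z\|^2 .
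\]
The projection $\Pi$ commutes with $x^\gamma$, and by \eqref{hardy},
\[
q(z)\ge\|x^\gamma z_y\|^2\ge N^2\|x^\gamma(1-\Pi)z\|^2\ge C_3\mu^2\|x^\gamma(1-\Pi)z\|^2 .
\]
Consequently
\[
\frac{\dd}{\dd t}\E\|z\|^2\le2C_3\mu^2\,\E\|\Pi z\|^2+\|\tilde\beta\|_\infty^2\E\|z\|^2 .
\]
Lemma \ref{Lfreq} and \eqref{data} imply $\E\|z(t)\|^2\le C_T\mu^{1/2}$ on $[0,T]$. The only zero of $\Phi$ in $\overline I$ is $(0,y_0)$, so $\Phi\ge d>0$ on $I\setminus\mathcal U$. Hence
\begin{equation}\label{out}
\E\|\tilde w(t)\|^2_{L^2(I\setminus\mathcal U)}\le C_Te^{-d\mu},\qquad0\le t\le T .
\end{equation}

Let $w$ solve \eqref{fw} with coefficient $\beta$ and the same initial state. The difference $u=w-\tilde w$ satisfies $u(0)=0$ and
\[
\dd u+Lu\,\dd t=\big(\beta u+(\beta-\tilde\beta)\tilde w\big)\dd B(t).
\]
As $\beta-\tilde\beta$ is bounded and vanishes in $\mathcal U\cap I$, \eqref{out} and Gronwall's inequality give $\E\|u(t)\|^2\le C_Te^{-d\mu}$. Since $\omega\subset I\setminus\mathcal U$, we obtain \eqref{up} with $c_0=d\epsilon$.
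\end{proof}

\section{Proof of Theorem 1.1}

(i) Choose $\theta\in(s_\gamma/s,1)$. We use \eqref{low} in the way Nash's inequality is used for heat kernel bounds \cite{Na}. Let $\mathcal E(t)=\E\|w(t)\|^2$, and take any number $A>\Ob_T(w_0)^2$. By \eqref{markov},
\[
\E\,\Ob_{T/2}(w(t))^2\le A,\qquad0\le t\le T/2 .
\]
Apply Theorem \ref{Tlow} with $\tau=T/2$ and $f=w(t)$, take expectations, and insert the result in \eqref{energy}. With $\lambda_1=\max(\lambda_0,\|\beta\|_\infty^2)$, we find that for almost every $t\in(0,T/2)$,
\begin{equation}\label{ode}
\mathcal E'(t)\le-\lambda\mathcal E(t)+2\lambda e^{\lambda^\theta}A\qquad\text{for all }\lambda\ge\lambda_1 .
\end{equation}
Put $Y=\log(\mathcal E/(4A))$. At times when $Y>\lambda_1^\theta$ we may take $\lambda=Y^{1/\theta}$ in \eqref{ode}, which gives
\[
Y'\le-\tfrac12Y^{1/\theta}.
\]
Suppose that $Y(T/2)>\lambda_1^\theta$. Since $Y$ decreases while it is above this level, it is above this level on all of $[0,T/2]$. Integration then yields
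\[
Y(T/2)^{1-1/\theta}\ge\Big(\frac1\theta-1\Big)\frac T4 .
\]
As $\theta<1$, this bounds $Y(T/2)$ from above. In either case $\mathcal E(T/2)\le CA$, with $C$ independent of $w_0$ and $A$. By \eqref{energy}, $\mathcal E(T)\le\exp(T\|\beta\|_\infty^2)\mathcal E(T/2)$. Letting $A$ decrease to $\Ob_T(w_0)^2$, we conclude that
\[
\E\|w(T)\|^2\le C\,\E\int_0^T\Big|\int_\omega w\,\dd x\dd y\Big|^2\dd t\le C\,\mathcal D_T(w_0).
\]
The duality of Section 2 now provides a null control for \eqref{bw} that is independent of $(x,y)$.

\medskip
(ii) Take the initial states $w_0^N$ of Theorem \ref{Tup}. We apply Jensen's inequality twice, first to the expectation and then to the spectral measure of $w_0^N$:
\[
\E\|w(T)\|^2\ge\|S(T)w_0^N\|^2\ge\exp\big(-2Tq(w_0^N)\big)\ge\exp\big(-2C_0TN^{1/s_\gamma}\big).
\]
If \eqref{obs} holds, then \eqref{up} shows that $c_0N^{1/s}-2C_0TN^{1/s_\gamma}$ is bounded from above as $N\to\infty$. This is false for every $T$ if $s<s_\gamma$, and for $T<c_0/(2C_0)$ if $s=s_\gamma$. By duality, null controllability fails in the same cases. \hfill$\Box$

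\section{Proof of Theorem 1.2}

(i) Put $\theta=1/(2p)$. The assumption on $p$ means that $\theta>s_\gamma/s$. Let $q(w_0)\le1$ and $\mathcal D=\mathcal D_T(w_0)$. Theorem \ref{Tlow} with $\tau=T$ gives
\[
\|w_0\|^2\le e^{\lambda^\theta}\mathcal D+\lambda^{-1},\qquad\lambda\ge\lambda_0 .
\]
If $\mathcal D=0$, we let $\lambda\to\infty$ and get $w_0=0$. If $0<\mathcal D\le\exp(-2\lambda_0^\theta)$, we choose $\lambda^\theta=\frac12\log(1/\mathcal D)$ and get
\[
\|w_0\|^2\le\mathcal D^{1/2}+\Big(\frac12\log\frac1{\mathcal D}\Big)^{-2p},
\]
which implies \eqref{stab}. For larger $\mathcal D$, \eqref{stab} follows from $\|w_0\|^2\le Cq(w_0)\le C$.

\medskip
(ii) Take $w_0=q(w_0^N)^{-1/2}w_0^N$, with $w_0^N$ as in Theorem \ref{Tup}. By \eqref{hardy} and \eqref{up},
\[
q(w_0)=1,\qquad\|w_0\|\ge cN^{-1/(1+\gamma)},\qquad\mathcal D_T(w_0)\le C_T\exp(-c_0N^{1/s}).
\]
Then \eqref{stab} would give $N^{-1/(1+\gamma)}\le CN^{-p/s}$ for all large $N$. This forces $p\le s/(1+\gamma)$. \hfill$\Box$

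\begin{thebibliography}{99}\small

\bibitem{Ag} S. Agmon, Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations, Princeton University Press, 1982.

\bibitem{AS} A. Agrachev, A. Sarychev, Navier--Stokes equations: controllability by means of low modes forcing, Journal of Mathematical Fluid Mechanics 7 (2005) 108--152.

\bibitem{BRT} V. Barbu, A. R\u a\c scanu, G. Tessitore, Carleman estimates and controllability of linear stochastic heat equations, Applied Mathematics and Optimization 47 (2003) 97--120.

\bibitem{BCG} K. Beauchard, P. Cannarsa, R. Guglielmi, Null controllability of Grushin-type operators in dimension two, Journal of the European Mathematical Society 16 (2014) 67--101.

\bibitem{BMM} K. Beauchard, L. Miller, M. Morancey, 2D Grushin-type equations: minimal time and null controllable data, Journal of Differential Equations 259 (2015) 5813--5845.

\bibitem{BHT} V. Boulard, A. Hayat, E. Tr\'elat, Minimal time for heat observability on almost-Riemannian surfaces, arXiv:2610.16568.

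\bibitem{CG} P. Cannarsa, R. Guglielmi, Null controllability in large time for the parabolic Grushin operator with singular potential, in Geometric Control Theory and Sub-Riemannian Geometry, Springer, 2014, 87--102.

\bibitem{DZ} G. Da Prato, J. Zabczyk, Stochastic Equations in Infinite Dimensions, second edition, Cambridge University Press, 2014.

\bibitem{DS} E. B. Davies, B. Simon, Ultracontractivity and the heat kernel for Schr\"odinger operators and Dirichlet Laplacians, Journal of Functional Analysis 59 (1984) 335--395.

\bibitem{Do} R. G. Douglas, On majorization, factorization, and range inclusion of operators on Hilbert space, Proceedings of the American Mathematical Society 17 (1966) 413--415.

\bibitem{HP} V. Hern\'andez-Santamar\'ia, L. Peralta, Controllability of the stochastic heat equation with spatially dependent or nonlinear noise, arXiv:2612.04791.

\bibitem{HuP} Y. Hu, S. Peng, Adapted solution of a backward semilinear stochastic evolution equation, Stochastic Analysis and Applications 9 (1991) 445--459.

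\bibitem{HL} F. Huang, Z. Liu, A counterexample to single-control null controllability of stochastic heat equations, arXiv:2611.34337.

\bibitem{Ko} A. Koenig, Non-null-controllability of the Grushin operator in 2D, Comptes Rendus Math\'ematique 355 (2017) 1215--1235.

\bibitem{LL} C. Laurent, M. L\'eautaud, Tunneling estimates and approximate controllability for hypoelliptic equations, Memoirs of the American Mathematical Society 276 (2022).

\bibitem{LR} W. Liu, M. R\"ockner, Stochastic Partial Differential Equations: An Introduction, Springer, 2015.

\bibitem{LY} X. Liu, Y. Yu, Carleman estimates of some stochastic degenerate parabolic equations and application, SIAM Journal on Control and Optimization 57 (2019) 3527--3552.

\bibitem{LW} Q. L\"u, Y. Wang, Null controllability of a stochastic parabolic equation with a space-dependent analytic noise coefficient, arXiv:2609.28937.

\bibitem{LZ} Q. L\"u, X. Zhang, Mathematical Control Theory for Stochastic Partial Differential Equations, Springer, 2021.

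\bibitem{Na} J. Nash, Continuity of solutions of parabolic and elliptic equations, American Journal of Mathematics 80 (1958) 931--954.

\bibitem{TZ} S. Tang, X. Zhang, Null controllability for forward and backward stochastic parabolic equations, SIAM Journal on Control and Optimization 48 (2009) 2191--2216.

\bibitem{Va} R. Vanlaere, Observability properties of the singular Grushin equation, arXiv:2602.08044.

\bibitem{Va2} R. Vanlaere, Minimal time of null-controllability of the multi-dimensional singular Grushin equation, arXiv:2611.19661.

\bibitem{WCW} B. Wu, Q. Chen, Z. Wang, Carleman estimates for a stochastic degenerate parabolic equation and applications to null controllability and an inverse random source problem, arXiv:1910.14561.

\bibitem{YWLW} L. Yan, B. Wu, S. Lu, Y. Wang, Null controllability and inverse source problem for stochastic Grushin equation with boundary degeneracy and singularity, arXiv:2001.01877.

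\bibitem{ZC} W. Zhang, B.-S. Chen, On stabilizability and exact observability of stochastic systems with their applications, Automatica 40 (2004) 87--94.

\end{thebibliography}
\end{document}
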